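# Learning the Square Root of the Integral Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the square root of a kernel integral operator can be learned from $m$ samples. For its value at one given function, the minimax rate over bounded kernels is $\log\log m/\sqrt m$. In operator norm we find the minimax rate of each bounded kernel of rank at least two, in terms of the approximation numbers of its inclusion map. It lies between $1/\sqrt m$ and $\sqrt{\log m/m}$. For spaces of continuous functions on a compact set, the slowest rate occurs exactly when the kernel is discontinuous. The square root of the empirical operator attains all these rates.

**Keywords:** integral operator, square root, reproducing kernel Hilbert space, minimax rate, Rademacher–Menshov inequality.

## 1 Introduction

Let $X$ be a metric space with a Borel probability measure $\rho$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space of Borel functions on $X$, whose kernel satisfies $0<\kappa:=\sup_x\sqrt{K(x,x)}<\infty$. The restriction to $\mathcal H$ of the integral operator $L_K$, and its empirical version, are
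$$L=\int_X K_x\otimes K_x\,d\rho(x),\qquad L_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}.$$
Here $x_1,\dots,x_m$ are drawn independently from $\rho$, and $(u\otimes v)f=\langle v,f\rangle u$. Unmarked norms are $\mathcal H$-norms or operator norms, and $c,C$ are positive absolute constants.

Sun and Wu [12] studied regularized least square regression without assuming that $X$ is compact or that $K$ is continuous. They showed that $L_K^{1/2}$ maps the closure of $\mathcal H$ in $L^2_\rho$ isometrically onto $\mathcal H\ominus\ker L$, where it agrees with $L^{1/2}$. They identified this isomorphism as the basis of the integral operator method. Since it depends on the unknown measure, we ask: *how well can the isomorphism itself be learned?* Square roots are also used to compare covariance operators of functional data [7].

The usual estimate in learning theory (see [2]) is
$$\|L_{\mathbf x}^{1/2}-L^{1/2}\|\le\|L_{\mathbf x}-L\|^{1/2}=O(m^{-1/4}).$$
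Matrix concentration [8, 15] gives relative bounds between $L_{\mathbf x}+t$ and $L+t$, as in [9]. Integrating them in the resolvent formula for the square root leads to $(\log m)^{3/2}/\sqrt m$. The obstacle to a sharp result is that the absolute value is not operator Lipschitz. Improving an inequality of Kato, Aleksandrov and Peller [1] proved that its operator modulus of continuity on a bounded interval has exact order $\delta\log\log(1/\delta)$. We know of no earlier determination of the statistical rates.

Our answer involves the approximation numbers of the inclusion $J$ of $\mathcal H$ into the bounded functions,
$$a_n=\inf_{\dim V<n}\ \sup_{x\in X}\operatorname{dist}(K_x,V),\qquad a_1=\kappa,$$
where $V$ runs over subspaces of $\mathcal H$. For the relation between such widths and the eigenvalues of $L_K$, see [11, 13]. With $n_\ell=2^{2^\ell}$, put
$$\Gamma_m^2=\kappa^2+\sum_{\ell\ge1:\ n_\ell\le m}\ell\,a_{n_\ell}^2,\qquad \Lambda_m=\max_{1\le n\le m}a_n\sqrt{\log(en)}.$$
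Note that $\Gamma_m\le C\kappa\log\log m$ for $m\ge16$.

**Theorem 1.1.** *For every $K,\rho,m$ and every $f\in\mathcal H$,*
$$\mathbb E\|(L_{\mathbf x}^{1/2}-L^{1/2})f\|^2\le \frac{C\,\Gamma_m^2}{m}\|f\|^2.\tag{1.1}$$
*Conversely, there are a kernel on $[0,1]$ with $\kappa\le1$ and $\mathcal H\subset C[0,1]$, and a unit vector $f\in\mathcal H$, such that for all large $m$*
$$\inf_{\hat g}\sup_\rho\mathbb E\|\hat g-L^{1/2}f\|^2\ge \frac{c\,(\log\log m)^2}{m}.\tag{1.2}$$
*The infimum is over all estimators based on $x_1,\dots,x_m$. The bound (1.2) also holds for the linear kernel on the unit ball of $\ell^2$ and any unit $f$.*

**Theorem 1.2.** *For every $K,\rho,m$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|L_{\mathbf x}^{1/2}-L^{1/2}\|\le C\,\frac{\Lambda_m+\kappa\sqrt t}{\sqrt m}.\tag{1.3}$$
*Conversely, for every $K$ and $m\ge2$,*
$$\inf_{\hat A}\sup_\rho\mathbb E\|\hat A-L^{1/2}\|\ge\frac c{\sqrt m}\max_{2\le n\le m}a_n\sqrt{\log(en)}.\tag{1.4}$$

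Thus the minimax risk in operator norm lies between $c(a_2/\kappa)\Lambda_m/\sqrt m$ and $C\Lambda_m/\sqrt m$. It is $O(m^{-1/2})$ if and only if $a_n=O(1/\sqrt{\log n})$, which holds for every Hölder kernel on a compact subset of $\mathbb R^d$. The theorem also gives a statistical meaning to the noncompact inclusions found in [12].

**Claim 1:** *Let $X$ be compact and $\mathcal H\subset C(X)$. The minimax risk in operator norm is $o(\sqrt{\log m/m})$ if $K$ is continuous, and has exact order $\sqrt{\log m/m}$ otherwise.*

The lower bounds are proved in Section 2. Section 3 collects deterministic properties of the square root. In Section 4 we derive the upper bounds and apply them to regression.

## 2 Inclusion map and lower bounds

We use two standard facts about bounded positive operators (see [3, Chapters VII and X]). First,
$$\|S^\beta-T^\beta\|\le\|S-T\|^\beta,\qquad 0<\beta\le1.\tag{2.1}$$
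Second, if $S\succeq s$, $T\succeq t$ and $s+t>0$, the equation $SZ+ZT=R$ has the unique solution
$$Z=\int_0^\infty e^{-uS}Re^{-uT}\,du,\qquad\text{and}\quad \|Z\|\le\frac{\|R\|}{s+t}.\tag{2.2}$$

The first lower bound rests on the familiar coupon collector obstruction.

**Proposition 2.1.** *The inequality (1.4) holds.*

*Proof.* Fix $2\le n\le m$ with $a_n>0$, and let $k=\lceil\sqrt n\rceil$. Choose $t_1,\dots,t_k\in X$ so that the volume spanned by the $K_{t_j}$ is at least half its supremum. Replacing one point at a time shows that each $K_{t_j}$ has distance at least $a_k/2\ge a_n/2$ from the span of the others. Hence there are unit vectors $f_j$ with $f_j(t_j)\ge a_n/2$ and $f_j(t_i)=0$ for $i\ne j$.

Put $p=(\log k)/(2m)$, so that $(k-1)p\le1/2$. Let $\rho_0$ give mass $p$ to each of $t_1,\dots,t_{k-1}$ and the remaining mass to $t_k$. For $1\le j<k$, let $\rho_j$ be $\rho_0$ conditioned on avoiding $t_j$. The corresponding operators satisfy
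$$L_j^{1/2}f_j=0,\qquad \|L_0^{1/2}f_j\|\ge \sqrt p\,a_n/2=:2\varepsilon.$$

Under $\rho_0^m$, the event that $t_j$ is not sampled has probability $(1-p)^m\ge1/k$, and these events are pairwise negatively correlated. So the density of $\bar P=(k-1)^{-1}\sum_{j\ge1}\rho_j^m$ with respect to $\rho_0^m$ has second moment at most $1+k/(k-1)\le3$.

Let $\Omega=\{\|\hat A-L_0^{1/2}\|\ge\varepsilon\}$. Either $\rho_0^m(\Omega)\ge1/12$, or $\bar P(\Omega)\le1/2$ by the Cauchy–Schwarz inequality. Outside $\Omega$ we have $\|\hat A-L_j^{1/2}\|\ge\varepsilon$ for all $j\ge1$. In either case the maximal risk is at least $\varepsilon/12$. ∎

*Proof of Claim 1, given Theorem 1.2.* If $K$ is continuous, then $\{K_x:x\in X\}$ is compact. So $a_n\to0$ and $\Lambda_m=o(\sqrt{\log m})$. If $K$ is discontinuous, then $J$ is not compact by [12, Proposition 2.2]. Writing $\Pi_V$ for the projection onto $V$, we have $\|J-J\Pi_V\|=\sup_x\operatorname{dist}(K_x,V)$. Therefore $\inf_na_n>0$. ∎

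Our example combines the bump functions of [12, Example 1] with the Hilbert matrix behind Menshov's divergent orthogonal series (see [5]).

**Example 1.** For $n\ge2$ let
$$W_{kj}=\frac1{n\sin(\pi(k-j+\frac12)/n)},\qquad 1\le j,k\le n.$$
This matrix is orthogonal. Indeed, the vectors $n^{-1/2}(e^{\pi i(2r-n-1)t/n})_{r=1}^n$ form an orthonormal basis both for $t=1,\dots,n$ and for $t=\frac32,\dots,n+\frac12$. The inner products between the two bases are $(-1)^{k-j}W_{kj}$.

Let $H_n$ have the orthonormal basis $e_j$ $(1\le j\le n)$, $u_{kl}$ $(1\le k\le n,\ 1\le l\le4^k)$. Define
$$\xi_k=\sum_j2^{-j}W_{kj}e_j,\qquad v_{kl}^\pm=u_{kl}\pm\xi_k,\qquad f=n^{-1/2}\sum_je_j.$$
Then $\|\xi_k\|\le\frac12$, $|\langle v_{kl}^\pm,f\rangle|\le n^{-1/2}$, and the $v^\pm_{kl}$ span $H_n$.

Place all the $H_n$ in $\ell^2$ so that they share the same vector $f$ and the spaces $H_n\ominus\mathbb Rf$ are mutually orthogonal. List the vectors $v_{kl}^\pm$, for $n=2,3,\dots$, as $v_1,v_2,\dots$. This sequence tends weakly to zero. Let $\phi_i\ge0$ be continuous with maximum $1$ and support in $[\frac1{i+1},\frac1i]$, and set
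$$\eta(x)=\sum_i\phi_i(x)v_i,\qquad K(x,y)=\langle\eta(x),\eta(y)\rangle.$$
The map $\eta$ is weakly continuous, so $\mathcal H\subset C[0,1]$. We identify $\mathcal H$ with the closed span of the $v_i$, each of which is some $K_x$. Here $\kappa^2\le5/4$. After scaling, the following proposition therefore proves (1.2) for both kernels in Theorem 1.1.

**Proposition 2.2.** *The kernel and the vector $f$ of Example 1 satisfy (1.2).*

*Proof.* We apply Assouad's method in $H_n$, with $n=\lfloor\frac1{12}\log_2m\rfloor$. Put
$$\mu_k=2^{-k}/\sqrt n,\qquad p_k=\mu_k^2,\qquad \delta_k=(16mp_k)^{-1/2}.$$
Then $\mu_n\ge m^{-1/6}$ and $\delta_k\le1/4$. For signs $\omega=(\omega_{kl})$, let $\rho_\omega$ give the feature $v_{kl}^\pm$ the mass $p_k(1\pm\omega_{kl}\delta_k)/2$. As $W$ is orthogonal, its operator is $L_\omega=B^2+\Delta$, where
$$Be_j=\mu_je_j,\qquad Bu_{kl}=\mu_ku_{kl},\qquad \Delta=\sum_{k,l}p_k\delta_k\omega_{kl}(u_{kl}\otimes\xi_k+\xi_k\otimes u_{kl}).$$
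We have $\|\Delta\|_{HS}^2\le\sum_{k,l}p_k^2\delta_k^2\le1/m$.

Let $Z=L_\omega^{1/2}-B$, and let $Y$ solve $BY+YB=\Delta$. Since $L_\omega^{1/2}Z+ZB=\Delta$ and $BZ+ZB=\Delta-Z^2$, two applications of (2.2) give
$$\|Z-Y\|\le\|\Delta\|^2/\mu_n^3\le m^{-1/2}.\tag{2.3}$$
Moreover,
$$\langle u_{kl},(B+Y)f\rangle=\omega_{kl}\,p_k\delta_kh_k,\qquad h_k=\sum_j\frac{W_{kj}}{1+2^{j-k}}.$$
For $j\le k$ we have $W_{kj}\ge1/(\pi(k-j+\frac12))$, and always $|W_{kj}|\le1$. Hence $h_k\ge(\log k)/(2\pi)-1$.

Two measures that differ only in the sign $\omega_{kl}$ have $\chi^2$-divergence $4p_k\delta_k^2/(1-\delta_k^2)\le1/(2m)$. By Pinsker's inequality, their $m$-fold products are within $1/2$ in total variation. So for uniformly random $\omega$, any guess of $\omega_{kl}$ is wrong with probability at least $1/4$. Averaging over $\omega$ and the sample, we obtain for large $n$
$$\mathbb E\|\hat g-(B+Y)f\|^2\ge\frac14\sum_{k,l}p_k^2\delta_k^2h_k^2=\frac1{64mn}\sum_kh_k^2\ge \frac{c\log^2n}m.$$
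By (2.3) and Minkowski's inequality, the same bound holds, with a smaller $c$, for $L_\omega^{1/2}$ in place of $B+Y$. ∎

## 3 Properties of the square root operator

We first compare the square root with its linearization.

**Lemma 3.1.** *Let $S,T\succeq0$, $\tau>0$ and $B=(T+\tau^2)^{1/2}$. If the solution of $BY+YB=S-T$ satisfies $\|Y\|<\tau/2$, then $\|S^{1/2}-T^{1/2}\|\le3\tau$.*

For the rest of this section the points $x_1,\dots,x_m$ are fixed, and $v_i=K_{x_i}$. We write $\operatorname{Av}$ for the average over $i$, and $g_i$ for independent standard Gaussian variables.

**Assumption 1.** The numbers $\tau\ge\kappa/\sqrt m$ and $\theta\ge1$ and the positive operator $B$ satisfy
$$\tau^2\preceq B^2\preceq\tau^2+\kappa^2,\qquad L_{\mathbf x}\preceq\theta B^2.$$

**Proposition 3.2.** *Under Assumption 1, let $B_i\succeq\tau$ satisfy $B^2/2\preceq B_i^2\preceq B^2$, and let $D_i$ solve $B_iD_i+D_iB=v_i\otimes v_i$. Then for all $f\in\mathcal H$,*
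$$\operatorname{Av}\|D_if\|^2\le C\theta\,\Gamma_m^2\|f\|^2.$$

The noncommutative Khintchine inequality would multiply $\Gamma_m$ by $\sqrt{\log m}$. To avoid this we use a form of van Handel's bound for Gaussian series with positive coefficients [16, Section 7]. We include a proof, by his method, for completeness.

**Lemma 3.3.** *Let $A_1,\dots,A_m\succeq0$ act on a Euclidean space with unit ball $T$. Put $\sigma^2=\|\sum A_i^2\|$, and consider the seminorm $N(f)=(\sum_i\langle f,A_if\rangle^2)^{1/4}$. Suppose that for each $n\ge0$, the ball $T$ is covered by $2^{2^n}$ sets of $N$-diameter at most $(\mathcal E2^{-n/2})^{1/2}$. Then*
$$\mathbb E\Big\|\sum g_iA_i\Big\|\le C(\sigma+\mathcal E).$$

**Proposition 3.4.** *Under Assumption 1, let $D_i$ solve $BD_i+D_iB=v_i\otimes v_i$. Then*
$$\mathbb E\Big\|\sum g_iD_i\Big\|\le C\Lambda_m\sqrt{m\theta}.$$

These four statements are proved in the Appendix.

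## 4 Learning rates

*Proof of Theorem 1.1.* It remains to prove (1.1). Take
$$\tau=\kappa/\sqrt m,\qquad B=(L_{\mathbf x}+\tau^2)^{1/2},\qquad B_i=\Big(B^2-\frac1mv_i\otimes v_i\Big)^{1/2}.$$
Since $\frac1mv_i\otimes v_i\preceq\tau^2\preceq B_i^2$, Proposition 3.2 applies with $\theta=1$ and $D_i=m(B-B_i)$.

The operator $B_i$ does not depend on $x_i$. So the Efron–Stein inequality [4, Theorem 3.1], applied to each coordinate, gives
$$\mathbb E\|(B-\mathbb EB)f\|^2\le\sum_i\mathbb E\|(B-B_i)f\|^2\le\nu^2\|f\|^2,\qquad \nu^2=C\Gamma_m^2/m.$$
Thus $V=\mathbb E(B-\mathbb EB)^2$ has norm at most $\nu^2$. Since $(\mathbb EB)^2=L+\tau^2-V$, inequality (2.1) gives $\|\mathbb EB-L^{1/2}\|\le\tau+\nu$. It also gives $\|B-L_{\mathbf x}^{1/2}\|\le\tau$. These three estimates prove (1.1). ∎

*Proof of Theorem 1.2.* It remains to prove (1.3). Let $\tau\ge\Lambda_m/\sqrt m$ and $B=(L+\tau^2)^{1/2}$, and let $D_x$ solve $BD_x+D_xB=K_x\otimes K_x$. Then
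$$Y=\frac1m\sum_i(D_{x_i}-\mathbb ED_x)$$
solves $BY+YB=L_{\mathbf x}-L$. Multiplying on both sides by $B^{-1}$ shows that Assumption 1 holds with $\theta=1+2\|Y\|/\tau$. Gaussian symmetrization, Proposition 3.4 and Jensen's inequality yield
$$\mathbb E\|Y\|\le\frac{C\Lambda_m}{\sqrt m}\Big(1+\frac{2\,\mathbb E\|Y\|}\tau\Big)^{1/2}.$$
As $Y$ is bounded, this implies $\mathbb E\|Y\|\le C\Lambda_m/\sqrt m$.

For unit $f$ we have $0\le\langle f,D_xf\rangle\le\kappa^2/(2\tau)$. By (2.2), $D_xf=\varphi_x(B)K_x$, where $\varphi_x(s)=\langle K_x,(B+s)^{-1}f\rangle$. For each $s\ge0$,
$$\mathbb E\varphi_x(s)^2=\|L^{1/2}(B+s)^{-1}f\|^2\le1.$$
Integrating against the spectral measure of $B$ at $f$ gives
$$\mathbb E\langle f,D_xf\rangle^2\le\kappa^2\,\mathbb E\|\varphi_x(B)f\|^2\le\kappa^2.$$

So $\|Y\|$ is the supremum of an empirical process with variances at most $\kappa^2$ and envelope $\kappa^2/(2\tau)$. By Talagrand's inequality in Bousquet's form [4, Theorem 12.5], with probability at least $1-e^{-t}$,
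$$\|Y\|\le2\,\mathbb E\|Y\|+\kappa\sqrt{2t/m}+\frac{C\kappa^2t}{m\tau}.$$
For $\tau=M(\Lambda_m+\kappa\sqrt t)/\sqrt m$ with a large absolute constant $M$, the right side is less than $\tau/2$. Lemma 3.1 completes the proof. ∎

Put $\varepsilon=\|L_{\mathbf x}^{1/2}-L^{1/2}\|$. By (2.1),
$$\|L_{\mathbf x}^\alpha-L^\alpha\|\le\varepsilon^{2\alpha},\qquad 0<\alpha\le\tfrac12.\tag{4.1}$$
This improves the usual order $m^{-\alpha/2}$ to $(\Lambda_m^2/m)^\alpha$.

Now let $(x_i,y_i)$ be independent copies of a pair with regression function $f_\rho$, and let
$$f_{\mathbf z,\gamma}=(L_{\mathbf x}+\gamma)^{-1}\frac1m\sum_iy_iK_{x_i}$$
be the regularized least square estimator.

**Corollary 4.1.** *Suppose $\|L_K^{-r}f_\rho\|_{L^2_\rho}\le R$ with $\frac12\le r\le1$, and put $\bar\sigma^2=\frac1m\sum_i\operatorname{Var}(y_i|x_i)$. For every $\gamma>0$,*
$$\Big(\mathbb E\big[\|f_{\mathbf z,\gamma}-f_\rho\|_{L^2_\rho}^2\,\big|\,\mathbf x\big]\Big)^{1/2}\le2R(\sqrt\gamma+\varepsilon)^{2r}+\frac{\kappa\bar\sigma(\sqrt\gamma+\varepsilon)}{\gamma\sqrt m}.$$

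*Proof.* We have $\|h\|_{L^2_\rho}=\|L^{1/2}h\|$ on $\mathcal H$, and for $0\le\beta\le\frac12$,
$$\|L^{1/2}(L_{\mathbf x}+\gamma)^{-1}L_{\mathbf x}^\beta\|\le\gamma^{\beta-1}(\sqrt\gamma+\varepsilon).$$
The isomorphism gives $f_\rho=L^{r-1/2}g$ with $\|g\|\le R$. By (4.1), $f_\rho=L_{\mathbf x}^{r-1/2}g+e$ with $\|e\|\le R\varepsilon^{2r-1}$. The display, with $\beta=r-\frac12$ and $\beta=0$, bounds the bias $-\gamma(L_{\mathbf x}+\gamma)^{-1}f_\rho$ by the first term. With $\beta=0$ it bounds the sum of the conditionally independent noise terms by the second. ∎

The choice $\gamma=m^{-1/(2r+1)}$ recovers the known rate $m^{-r/(2r+1)}$ of [10]. Without noise, letting $\gamma\to0$ shows that minimal norm interpolation has error $O((\Lambda_m^2/m)^r)$ in probability, uniformly in $\rho$.

## Appendix: Proofs

**Proof of Lemma 3.1.** For $0\le u\le1$ let $Z_u=(B^2+u(S-T))^{1/2}-B$. Then $BZ_u+Z_uB=u(S-T)-Z_u^2$, so by (2.2)
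$$\|Z_u\|\le\|Y\|+\|Z_u\|^2/(2\tau).$$
This excludes $\|Z_u\|=\tau$. Since $Z_0=0$ and $Z_u$ is continuous, $\|Z_1\|<\tau$. Removing $\tau^2$ from the two square roots costs at most $2\tau$, by (2.1). ∎

**Notation for Propositions 3.2 and 3.4.** For $b\ge0$ let $s_b=2^b\tau$, and let $P_b$ be the spectral projection of $B$ for $[s_b,2s_b)$. At most $m$ of these are nonzero. We usually drop the index $i$, and write $w_b=\|P_bv\|^2$.

Set $\alpha_0=\kappa$. For $\ell\ge1$ set $\alpha_\ell^2=a_{n_\ell}^2+2^{-\ell}\kappa^2$ if $n_\ell\le m$, and $\alpha_\ell=0$ otherwise. The definitions give
$$\sum_{\ell\ge1}\ell\alpha_{\ell-1}^2\le4\Gamma_m^2,\qquad \alpha_\ell^2\le\beta_\ell^2:=3\cdot2^{-\ell}\Lambda_m^2,\qquad \Gamma_m\le C\Lambda_m.\tag{A.1}$$

Summing nearly optimal subspaces, we find $\{0\}=V_0\subset V_1\subset\cdots$ with $\sup_x\operatorname{dist}(K_x,V_\ell)\le\alpha_\ell$. For $\ell\ge1$ we have $\dim V_\ell\le2n_\ell$ if $n_\ell\le m$, and we take $V_\ell=\mathcal H$ otherwise. Let $Q_{b\ell}$ project onto $P_bV_\ell$. Then
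$$\sum_b\|(P_b-Q_{b\ell})v\|^2\le\alpha_\ell^2,\qquad \operatorname{Av}\|Q_{b\ell}v\|^2\le8\theta n_\ell s_b^2.\tag{A.2}$$
The first bound follows from $\|(P_b-Q_{b\ell})v\|\le\|P_b(v-\Pi_{V_\ell}v)\|$. For the second, use $\operatorname{tr}(Q_{b\ell}L_{\mathbf x})\le4\theta s_b^2\dim V_\ell$ if $n_\ell\le m$, and $\kappa^2\le m\tau^2$ if $n_\ell>m$.

**Proof of Proposition 3.2.** Let $\|f\|=1$. Assumption 1 gives the Bessel inequality
$$\operatorname{Av}\langle v,B^{-1}h\rangle^2\le\theta\|h\|^2,\qquad h\in\mathcal H.\tag{A.3}$$
Put $u_c=\langle v,B^{-1}P_cf\rangle$ and $U_b=\sum_{c\ge b}u_c$.

*Step 1: reduction to the partial sums $U_b$.* By (2.2), $D_if=\varphi(B_i)v$, where $\varphi(s)=\langle v,(B+s)^{-1}f\rangle$. Let
$$r_b=\sup_{s_b\le s\le2s_b}|\varphi(s)-U_b|,\qquad\text{so that}\quad r_b^2\le2(\varphi(s_b)-U_b)^2+2s_b\int_{s_b}^{2s_b}\varphi'(s)^2ds.$$
Both $\varphi(s_b)-U_b$ and $s_b\varphi'(s)$ have the form $\langle v,B^{-1}\psi(B)f\rangle$, with
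$$\psi(t)=\frac t{t+s_b}-1_{t\ge s_b}\qquad\text{and}\qquad\psi(t)=-\frac{s_bt}{(t+s)^2}$$
respectively. In both cases $|\psi|\le2\cdot2^{-|b-c|}$ on $[s_c,2s_c)$. So (A.3) gives $\operatorname{Av}\sum_br_b^2\le C\theta$.

Let $P_b'$ be the spectral projection of $B_i$ for $[s_b,2s_b)$. We have
$$\|P_b'P_c\|\le\|P_b'B_i^{-1}\|\,\|B_iB^{-1}\|\,\|BP_c\|\le2s_c/s_b.$$
Exchanging the roles of $B$ and $B_i$ gives the bound $2\sqrt2\,s_b/s_c$ as well. Hence $\|P_b'v\|^2\le C\sum_c2^{-|b-c|}w_c$. Since $U_b^2\le2U_c^2+2|b-c|\sum_ju_j^2$,
$$\|D_if\|^2\le2\sum_b\|P_b'v\|^2(U_b^2+r_b^2)\le C\sum_bw_bU_b^2+C\kappa^2\sum_b(u_b^2+r_b^2).$$
The last term has average at most $C\theta\kappa^2$.

To bound the first term, write $w_b=\sum_{\ell\ge1}w_{b\ell}$ with $w_{b\ell}=\|(Q_{b\ell}-Q_{b,\ell-1})v\|^2$. Where the weight is $w_{b\ell}$, split $U_b$ into $U_{b+2^\ell}$ and $U_b-U_{b+2^\ell}$.

*Step 2: distant scales.* We have $U_{b+2^\ell}^2\le\kappa^2\sum_{c\ge b+2^\ell}\|P_cf\|^2/s_c^2$. By (A.2),
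$$\operatorname{Av}\sum_bw_{b\ell}U_{b+2^\ell}^2\le C\theta\kappa^2n_\ell4^{-2^\ell}=C\theta\kappa^2/n_\ell.$$
The sum over $\ell$ is at most $C\theta\kappa^2$.

*Step 3: nearby scales.* We use the Rademacher–Menshov decomposition. Let $S_j=\sum_I(\sum_{c\in I}u_c)^2$, where $I$ runs over the dyadic intervals of integers of length $2^j$. By (A.3), $\operatorname{Av}S_j\le\theta$. An interval of length $2^\ell$ is a disjoint union of dyadic intervals, at most two of each length. Thus for $\ell\ge1$,
$$(U_b-U_{b+2^\ell})^2\le R_\ell:=2(\ell+1)\sum_{j=0}^{\ell}S_j.$$
With $R_0=0$, the increments $R_\ell-R_{\ell-1}$ are nonnegative and have average at most $8\ell\theta$. Summation by parts and (A.2) give
$$\sum_{\ell,b}w_{b\ell}R_\ell\le\sum_{\ell\ge1}(R_\ell-R_{\ell-1})\alpha_{\ell-1}^2.$$
By (A.1), the average of the right side is at most $32\theta\Gamma_m^2$. ∎

**Proof of Proposition 3.4.** Write $\Lambda=\Lambda_m$. By monotone convergence it suffices to treat the compressions $A_i$ of the positive operators $D_i/\sqrt m$ to an arbitrary finite dimensional subspace $F$. Proposition 3.2 and (A.1) give $\sigma\le C\Lambda\sqrt\theta$. We verify the hypothesis of Lemma 3.3 with $\mathcal E=C\Lambda\sqrt\theta$. Terms with $w_b=0$ are omitted throughout.

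*Step 1: large blocks are rare.* We claim that
$$\operatorname{Av}\sum_b\frac{w_b}{s_b^2}\,e^{-96\Lambda^2/w_b}\le C\theta.\tag{A.4}$$

Fix $\ell\ge1$. There are at most $n_\ell^2$ indices $b$ such that $w_b>4\beta_\ell^2$ for some $i$. This is clear if $n_\ell>m$. Otherwise, each such $b$ has $\|P_b\Pi_{V_\ell}v_i\|\ge\beta_\ell$, so $\|P_b\Pi_{V_\ell}\|_{HS}^2\ge3\cdot2^{-\ell}$. These squared norms sum to at most $2n_\ell$, which gives the count.

Also, $w_b>4\beta_\ell^2$ implies $w_b\le2\|Q_{b\ell}v\|^2$. By (A.2), the terms with $4\beta_\ell^2<w_b\le8\beta_\ell^2$ therefore contribute at most $16\theta n_\ell^3e^{-4\cdot2^\ell}$ to (A.4). Summing over $\ell$ proves the claim.

*Step 2: an auxiliary seminorm.* Let $\omega(u)=u^{1/2}+u^{-1/2}$, and define seminorms
$$h_{ib}(f)=\Big(s_b\int_0^\infty\omega(s_bt)\langle v_i,e^{-tB}P_bf\rangle^2dt\Big)^{1/2}.$$
Since $\sum_b1/\omega(s_bt)\le C$, formula (2.2) and the Cauchy–Schwarz inequality give
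$$\langle f,D_if\rangle\le C\sum_bh_{ib}(f)^2/s_b.\tag{A.5}$$
Let $g$ be a standard Gaussian vector in $F$. As $\int_0^\infty\omega(u)e^{-2u}du\le2$,
$$h_b(f)^2\le2w_b\|P_bf\|^2,\qquad \mathbb Eh_b(g)^2\le2w_b,\qquad \operatorname{Av}h_b(f)^2\le8\theta s_b^2\|P_bf\|^2.\tag{A.6}$$

For nonnegative arrays $y=(y_{ib})$ put
$$[y]_\infty=\frac1\Lambda\max_i\Big(\sum_by_{ib}^2\Big)^{1/2},\qquad [y]_4=\Big(\frac1{\theta\Lambda^2}\operatorname{Av}\Big(\sum_b\frac{y_{ib}^2}{s_b}\Big)^2\Big)^{1/4}.$$
Then
$$\|f\|_*=\inf\{[y']_\infty+[y'']_4:\ h(f)\le y'+y''\text{ entrywise}\}$$
is a seminorm.

Suppose $\|f\|\le2$ and $\|f\|_*<\delta$. Choose $y',y''$ accordingly, with $y'\le h(f)$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_by_b'^2/s_b\Big)^2\le\delta^2\Lambda^2\sum_bh_b(f)^2/s_b^2.$$
So $[y']_4^4\le32\delta^2$ by (A.6), and then (A.5) yields
$$N(f)^2\le C\Lambda\sqrt\theta\,(\delta+\delta^2).\tag{A.7}$$

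*Step 3: $\mathbb E\|g\|_*\le C$.* Fix $i$ and let
$$H_b=\Big(\sum_{c:\,w_c\le w_b}h_c(g)^2\Big)^{1/2}.$$
By (A.6), $H_b$ has mean at most $\sqrt2\Lambda$ and is $\sqrt{2w_b}$-Lipschitz in $g$. Gaussian concentration gives $\mathbb P(H_b>30\Lambda)\le e^{-192\Lambda^2/w_b}$.

Put $y_b'=h_b(g)1_{H_b\le30\Lambda}$ and $y_b''=h_b(g)-y_b'$. Among the indices with $H_b\le30\Lambda$, consider one with the largest $w_b$. It shows that $\sum_by_b'^2\le(30\Lambda)^2$. Hence $[y']_\infty\le30$.

Next, equivalence of Gaussian moments gives $\mathbb Eh_b(g)^8\le Cw_b^4$, so $(\mathbb Ey_b''^4)^{1/2}\le Cw_be^{-48\Lambda^2/w_b}$. The Minkowski and Cauchy–Schwarz inequalities yield
$$\mathbb E\Big(\sum_b\frac{y_b''^2}{s_b}\Big)^2\le C\Big(\sum_b\frac{w_b}{s_b}e^{-48\Lambda^2/w_b}\Big)^2\le C\kappa^2\sum_b\frac{w_b}{s_b^2}e^{-96\Lambda^2/w_b}.$$
By (A.4), $\mathbb E[y'']_4\le C$. This proves $\mathbb E\|g\|_*\le C$.

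The dual Sudakov inequality [6, Section 3.3] covers the unit ball of $F$ by $\exp(C(\mathbb E\|g\|_*)^2/\delta^2)$ sets of $\|\cdot\|_*$-diameter less than $\delta$. Taking $\delta=C2^{-n/2}$ in (A.7) gives the covers required by Lemma 3.3. ∎

**Proof of Lemma 3.3.** By scaling, assume $\sigma+\mathcal E=\zeta^2$, where $\zeta\le1$ is a small absolute constant chosen below. The constants $C$ do not depend on $\zeta$.

Put $|u|_f=(\sum_i\langle f,A_iu\rangle^2)^{1/2}$. Positivity gives $|u|_f\le N(f)N(u)$. The process $G_f=\sum_i g_i\langle f,A_if\rangle$ has canonical distance $d(f,u)=|f-u|_{f+u}$. The function
$$q(f,u)=|f-u|_f+N(f-u)^2$$
is convex in $u$, and is within a factor $2$ of $d(f,u)+N(f-u)^2$. So it is symmetric and satisfies the triangle inequality, both up to absolute factors.

*Step 1: interpolation.* Let $t_n=2^{n/2}$. For $f\in T$, let $u_n(f)$ minimize $\|u\|^2+t_nq(f,u)$. Call the minimum $\Phi_n(f)$, and put $\delta_n(f)=q(f,u_n(f))$. We have $0\le\Phi_n\le1$ and $\Phi_n-\Phi_{n-1}\ge(t_n-t_{n-1})\delta_n$. Hence
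$$\sum_{n\ge1}t_n\delta_n(f)\le4.\tag{A.8}$$
For $u=u_n(f)$ and $u'=u_n(f')$, adding the strong convexity inequalities at the two minimizers gives
$$2\|u-u'\|^2\le t_n\big(q(f,u')+q(f',u)\big).\tag{A.9}$$

*Step 2: entropy of ellipsoids.* Let $e_n(f)$ be the infimum of those $\delta$ for which $T$ is covered by $2^{2^n}$ sets of $|\cdot|_f$-diameter at most $\delta$. The map $u\mapsto(\langle A_if,u\rangle)_i$ has Hilbert–Schmidt norm at most $\sigma$. The entropy estimate for ellipsoids [14, Section 2.5] therefore gives
$$\sum_nt_n^2e_n(f)^2\le C\sigma^2.\tag{A.10}$$
Intersecting with the covers in the hypothesis shows that
$$e_{n+1}(z)\le e_n(f)+\zeta t_n^{-1/2}N(f-z).\tag{A.11}$$

*Step 3: partitions.* Start from $\mathcal A_0=\{T\}$, whose $q$-diameter is at most $6\sigma$. Let $A\in\mathcal A_{n-1}$ have $q$-diameter $\Delta$. Split it into at most $n+1$ pieces $A'$, so that on each piece $\delta:=\sup_{A'}\delta_n$ satisfies $\delta\le2\delta_n(f)+2^{-n}$ for all $f\in A'$.

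Fix $z\in A'$ and put $S=\Delta+\delta$. By (A.9), $u_n(A')$ lies in a Euclidean ball of radius $r=C\sqrt{t_nS}$. Partition this ball into at most $2^{3\cdot2^n}$ cells of $N$-diameter at most $C\zeta\sqrt S$ and $|\cdot|_z$-diameter at most $2re_{n+1}(z)$. If $u,u'\in u_n(A')$ lie in one cell, then by (A.11), for every $f\in A'$,
$$q(u,u')\le|u-u'|_z+N(u-z)N(u-u')+N(u-u')^2\le C\zeta S+C\zeta^{-1}t_ne_n(f)^2.$$

Pull these cells back by $u_n$ to obtain $\mathcal A_n$. Then $|\mathcal A_n|\le2^{2^{n+3}}$, and the $q$-diameter $\Delta_n(f)$ of the cell containing $f$ satisfies
$$\Delta_n(f)\le C\zeta\Delta_{n-1}(f)+C\big(\delta_n(f)+2^{-n}+\zeta^{-1}t_ne_n(f)^2\big).$$
Choose $\zeta$ with $\sqrt2\,C\zeta\le1/2$. Multiplying by $t_n$ and summing, with (A.8) and (A.10), gives $\sup_f\sum_nt_n\Delta_n(f)\le C$. Since $d\le2q$ and $G_0=0$, the generic chaining bound [14, Section 2.2] gives $\mathbb E\sup_{f\in T}|G_f|\le C$. This supremum is $\|\sum g_iA_i\|$. ∎
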